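# How rigid can a resetting Dyson gas be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ particles that perform Dyson Brownian motion with index $\beta>0$ and are reset according to an arbitrary stationary protocol that keeps the size of the gas $O(\sqrt N)$. The protocol may use the whole past to decide when to reset, which particles to move and where to put them. Let $r$ be the mean number of resetting events, and $R$ the mean number of particles moved, per unit time. Suppose that $\min(r,\sqrt R)\le N^{\theta+o(1)}$ with $0\le\theta<1$. We prove that the number of particles to the left of $x$ then has variance at least $(1-\theta-o(1))\ln N/(\beta\pi^2)$, for all $x$ outside a set carrying a vanishing fraction of the average density. This is the fraction $1-\theta$ of the equilibrium variance. For the harmonically trapped gas and every $0<\theta<1$, we construct a feedback protocol, with many reset positions, that attains the bound. In particular, if the mean resetting rate per particle is fixed, the smallest possible number variance of the trapped gas, averaged over its density, is asymptotically one half of the Dyson–Mehta value.

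## I. Introduction

The Dyson log-gas [1] is the standard example of a rigid particle system. In equilibrium, the number of particles to the left of a point in the bulk has, to leading order, the variance

$$V_N=\frac{\ln N}{\beta\pi^2}.$$

The number $N_L$ of particles in a macroscopic interval $[-L,L]$ has variance $2V_N$, with one contribution from each endpoint [2–4].

Stochastic resetting [5] drives a system to a nonequilibrium stationary state (NESS), and it correlates particles that are reset together [6]. Biroli, Majumdar and Schehr [7] introduced the resetting Dyson Brownian motion (RDBM), in which the whole log-gas returns to the origin at a constant rate. They found that its rigidity is lost: the variance of $N_L$ is of order $N^2$.

Later work gave a tridiagonal matrix realization of the RDBM and studied independent resetting of the matrix entries [8]. For noninteracting gases, the fluctuations can be tuned by non-Poissonian resetting [9] or by resetting in batches [10], and they obey an information-theoretic upper bound when the particles are conditionally independent [11]. Resetting has also been treated as a means of control [12,13], and optimal control has been studied for the limiting Dyson equation [14].

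This raises the question of how far the variance found in [7] can be lowered by a better use of the same number of particle moves. We answer it for all protocols at once, including those with feedback.

- We prove a lower bound on the number variance that involves only the frequency of the resets and the number of particles they move. It needs no knowledge of the NESS beyond a bound on the size of the gas.
- We construct a protocol for the trapped gas that attains the bound, including its constant. Its NESS is more rigid than the equilibrium gas.

To our knowledge, no such bound was available for the log-gas. Limits on noise suppression by arbitrary feedback are known for chemical reaction networks [15], by different methods.

The closest mathematical results concern the gas without resetting. For $\beta=2$, Johansson [16] showed that the number variance of a gas released from a lattice saturates at a value logarithmic in the elapsed time. This suggests resetting the whole gas to a lattice at rate $N^\theta$, at a cost of $N^{1+\theta}$ moves per unit time. We find that the optimal cost is $N^{2\theta+o(1)}$. Short-time fluctuations of the gas were studied further in [17–19]. Our estimates use the method of characteristics, as developed by Huang and Landon [18] and Bourgade [20]. We prove the version we need, which tolerates resets and has an error smaller than $\sqrt{\ln N}$.

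Section II defines the protocols and states the results. Section III gives a short-time decomposition of the counting function (III A), the lower bound (III B) and the optimal protocol (III C). Section IV concludes, and the Appendix proves the decomposition.

## II. The model and the main results

### A. The model

**The gas without resetting.** We use the dynamics of [7] with $D=1$,

$$dx_i=\Big(-\mu x_i+\sum_{j\ne i}\frac1{x_i-x_j}\Big)dt+\sqrt{\frac2\beta}\,dB_i ,\tag{1}$$

where $\beta>0$ is fixed and $\mu=1$ (trapped gas) or $\mu=0$ (untrapped gas). For every initial condition $x_1\le\dots\le x_N$, with coincidences allowed, Eq. (1) has a unique ordered strong solution, whose drift is integrable in time [21].

The counting function and its semicircular counterpart are

$$h(x)=\#\{i:x_i\le x\},\qquad H(x)=\frac1\pi\int_{-\infty}^x\sqrt{(2N-y^2)_+}\,dy .$$

**Resetting protocols.** In a *protocol*, the evolution (1) is interrupted at a locally finite set of times. At each of them, some particles are moved to new positions and the labels are reordered. We require two properties.

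(i) The protocol does not anticipate the noise. That is, the positions and the record of resets are adapted to a filtration $(\mathcal F_t)$ for which the $B_i$ are independent Brownian motions.

(ii) The joint law of the positions and the resets is invariant under time shifts.

Let $r$ be the mean number of resetting events per unit time, and $R\le Nr$ the mean number of particles moved per unit time. The RDBM has $r$ fixed and $R=Nr$.

We write $\rho$ for the average density, normalized to total mass $N$. We call a protocol *confined* if

$$\int x^2\rho(dx)\le AN^2,\tag{2}$$

where $A\ge3$ is an arbitrary fixed constant. The equilibrium gas and the RDBM are confined for a suitable $A$. This condition fixes the length scale against which the rates are measured.

### B. Main results

All limits are taken as $N\to\infty$, and the protocol may depend on $N$.

**Theorem 1 (lower bound).** *Fix $\beta>0$, $\mu\in\{0,1\}$ and $0\le\theta<1$. Consider any sequence of confined protocols with $\min(r,\sqrt R)\le N^{\theta+o(1)}$. For every $\varepsilon>0$,*

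$$\rho\big\{x:\operatorname{Var}h(x)\le(1-\theta-\varepsilon)V_N\big\}=o(N).\tag{3}$$

*If $\rho$ is even, then also*

$$\rho\big\{L>0:\operatorname{Var}N_L\le2(1-\theta-\varepsilon)V_N\ \text{ and }\ \operatorname{Var}h(L)\le(\ln N)^{20}\big\}=o(N).\tag{4}$$

The second condition in (4) sets aside gases that occupy only one of the two endpoints $\pm L$ at a time.

**Theorem 2 (optimal protocol).** *Fix $\beta>0$, $\mu=1$ and $0<\theta<1$. For large $N$ there is a confined protocol with $r=o(N^\theta)$ and $R=o(N^{2\theta})$ that has the following properties. First, $\sup_x\mathbb E\,(h(x)-H(x))^2\le(\ln N)^C$ for a constant $C$. Second, uniformly for $x^2\le2N(1-e^{-\sqrt{\ln N}})$,*

$$\operatorname{Var}h(x)=(1-\theta+o(1))V_N.\tag{5}$$

*Third, for $L=\ell\sqrt N$ with $0<\ell<\sqrt2$ fixed,*

$$\operatorname{Var}N_L=2(1-\theta+o(1))V_N.\tag{6}$$

**The optimal number variance.** Let $\mathcal V=N^{-1}\int\operatorname{Var}h(x)\,\rho(dx)$. The region excluded from (5) has mass $O(Ne^{-\sqrt{\ln N}})$, so it contributes $o(1)$ to $\mathcal V$ in Theorem 2. For $\mu=1$ and $a,b>0$ with $\min(a/2,b)<1$, the two theorems therefore give

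$$\lim_{N\to\infty}\ \inf_{R\le N^a,\ r\le N^b}\ \frac{\mathcal V}{V_N}=1-\min\Big(\frac a2,\,b\Big),\tag{7}$$

where the infimum is over confined protocols. Three consequences are worth stating.

- If resets occur at a bounded rate, as in the RDBM, then $\mathcal V\ge(1-o(1))V_N$. No choice of waiting times, feedback or reset configuration improves on equilibrium at leading order.
- If only the number of moves is kept as in the RDBM, so that $R=O(N)$, the optimum is $\mathcal V\sim V_N/2$. It is reached by moving $N^{1/2+o(1)}$ particles at a time.
- Achieving $\mathcal V=o(\ln N)$ requires both $r\ge N^{1-o(1)}$ and $R\ge N^{2-o(1)}$.

Equation (7) has a simple heuristic explanation. A density fluctuation spanning $m$ particles is renewed by the noise in a time $m/N$, and there are $N/m$ regions of this size. Suppressing these fluctuations requires $r\gtrsim N/m$ and $R\gtrsim(N/m)^2$. The smaller scales remain thermal and contribute $\ln m/(\beta\pi^2)$.

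## III. Derivation of the results

Set $\Lambda=\ln N$. The constants $C,c>0$ depend only on the fixed parameters, and $N$ is large. We write $a\prec b$ or $b\succ a$ for $a\le\Lambda^Cb$. "With high probability" means with probability $1-o(1)$.

### A. The counting function at short times

**Removing the trap.** Suppose that $\mu=1$ and that the gas is observed at time $0$. For $t\le0$, the positions $e^tx_i(t)$, as functions of the new time $(e^{2t}-1)/2$, obey Eq. (1) with $\mu=0$ between resets. The two descriptions coincide at the observation time. We may therefore work with the untrapped gas on a time window, which we relabel $[0,T]$.

**The complex potential.** For $z=x+i\eta$ with $\eta>0$, let

$$\Phi(z)=-\sum_i\log(x_i-z),\qquad G(z)=\Phi'(z)=\sum_i\frac1{x_i-z},$$

with the principal branch. For $k\ge1$,

$$|G^{(k)}(z)|\le k!\,\eta^{-k}\operatorname{Im}G(z),\tag{8}$$

and furthermore

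$$\big|\operatorname{Im}\Phi(z)-\eta\operatorname{Re}G(z)-\pi h(x)\big|\le C\eta\operatorname{Im}G(z).\tag{9}$$

It suffices to check both for one particle at $x+v\eta$. Then (8) is immediate, and (9) reads $|\operatorname{arccot}v-v/(1+v^2)-\pi\mathbf 1_{v\le0}|\le C/(1+v^2)$, with $\operatorname{arccot}v\in(0,\pi)$. By integration, both also hold for the semicircle law.

**Rays.** A *ray aimed at* $x\in\mathbb R$ is an $\mathcal F_0$-measurable triple $(\omega,g,\alpha)$ of complex numbers with $\operatorname{Im}g>0$ and $\omega-Tg=x+i\eta$ for some $\eta>0$. We set

$$\zeta_t=\omega-tg,\quad J_t=1-t\alpha,\quad n=\operatorname{Im}\omega\operatorname{Im}g,\quad q=\eta\operatorname{Im}g,\quad d=|\omega-x|.$$

The path $\zeta_t$ is an approximate characteristic of the Burgers equation $\partial_tG=GG'$. The numbers $n$ and $q$ measure how many particles it resolves at its two ends.

For $\lambda\ge\Lambda$, the ray is *$\lambda$-admissible* if the following hold, where $q_0$ is a large constant depending on $\beta$.

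- (A1) $q\ge q_0$, $n\le N$ and $|\alpha|\le\operatorname{Im}g/\operatorname{Im}\omega$.
- (A2) $\operatorname{Im}\omega\,|G_0(\omega)-g|\le\lambda$ and $(\operatorname{Im}\omega)^2|G_0'(\omega)-\alpha|\le\lambda$.
- (A3) Either $q\ge\lambda^{12}$ or $n\min_{t\le T}|J_t|\ge2\lambda^{12}$.

The departure and arrival positions of the particles moved during $(0,T]$, counted with multiplicity, are called *jump points*. Let $Q(x)$ be the number of arrivals minus the number of departures to the left of $x$. Let $\mathcal J$ be the event

$$\sum_{\text{jump points }y}\frac d{|y-x|}\le\frac12.\tag{10}$$

**Lemma.** *Consider the untrapped gas on $[0,T]$ with arbitrary nonanticipating resets, and a $\lambda$-admissible ray. There exist a continuous martingale $M$, with $M_0=0$ and quadratic variation $[M]_T\le C\Lambda$, and an event $\mathcal E$ with*

$$\mathbb P(\mathcal E^c\mid\mathcal F_0)\le Ce^{-c\lambda^2}+Ce^{-c\sqrt q},\tag{11}$$

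*such that, on $\mathcal E\cap\mathcal J$,*

$$\eta\operatorname{Im}G_T(x+i\eta)\le2q,\tag{12}$$

$$\pi h_T(x)=\operatorname{Im}\big[\Phi_0(\omega)-\tfrac12Tg^2\big]-\eta\operatorname{Re}g+\pi Q(x)+M_T+O(q),\tag{13}$$

$$[M]_T=\frac1\beta\ln\frac{n|J_T|}q+O(1).\tag{14}$$

*For two such rays with $|x-x'|\ge2(d+d')$, the covariation obeys $|[M,M']_T|\le C$. All constants depend only on $\beta$.*

The proof is in the Appendix.

### B. The lower bound

Two difficulties separate the Lemma from Theorem 1. Distant resets can use the term $Q(x)$ in (13) to cancel $M_T$, so we will compare several points that share the same $Q$. Also, the NESS need not have a regular density, so admissible rays must be obtained from the assumption that the variance is small.

Fix $0<\varepsilon<1-\theta$ and an integer $k>1/\varepsilon$. Put

$$m=N^{1-\theta-\varepsilon},\qquad p=10\Lambda^{12},\qquad\mathcal B=\{x:\operatorname{Var}h(x)\le(1-\theta-2\varepsilon)V_N\}.$$

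Suppose that $\rho(\mathcal B)\ge\delta N$ along a subsequence, with $\delta>0$ fixed. We derive a contradiction. Since $\varepsilon$ is arbitrary, this proves (3).

**Step 1: a crude bound on the density.** The assumption on the rates, together with $R\le Nr$, gives $R\le N^2$.

Let $I\subset[x-1,x+1]$ be an interval. There is a $C^2$ function $f$, supported in $[x-3,x+3]$, with $|f|,|f'|\le C$ and $f''\ge\mathbf 1_I/|I|-C$. To obtain it, integrate twice a continuous majorant of $\mathbf 1_I/|I|$ of mass at most $2$, and multiply by a smooth cutoff. The drift of $\sum_if(x_i)$ is

$$\sum_{i<j}\frac{f'(x_i)-f'(x_j)}{x_i-x_j}+\sum_i\Big(\frac{f''(x_i)}\beta-\mu x_if'(x_i)\Big).$$

By stationarity, its mean is balanced by the resets, whose contribution is $O(R)$. Each divided difference is at least $-C$. Hence

$$\rho(I)\le C(N^2+N|x|)\,|I|.\tag{15}$$

In particular, $\rho$ has no atoms.

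**Step 2: choosing the points.** Cut the line into consecutive cells of $\rho$-mass $m$, the last one possibly lighter. Call a cell *rich* if $\mathcal B$ has mass at least $\delta m/2$ in it. There are at least $\delta N/(2m)-1$ rich cells, and $N/m\to\infty$.

By (2), only $o(N/m)$ cells are not contained in $[-\Lambda\sqrt N,\Lambda\sqrt N]$. Of those contained in it, at most $2N/(\Lambda m)$ are longer than $\Lambda^2m/\sqrt N$. By (15), none is shorter than $N^{-2}$. The remaining lengths fall into $O(\Lambda)$ dyadic classes. So there is a length

$$s\le\Lambda^2m/\sqrt N$$

such that at least $N/(\Lambda^2m)$ rich cells in $[-\Lambda\sqrt N,\Lambda\sqrt N]$ have length in $[s,2s]$.

In each of these cells, split $\mathcal B$ into consecutive portions of mass $p$, and pick a point in every second portion. This produces at least $\delta m/(5p)$ gaps of total length at most $2s$. The shortest gap has endpoints $x<\tilde x$ in $\mathcal B$ with

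$$\rho((x,\tilde x])\ge p,\qquad\tilde x-x\le\eta_1:=\Lambda^{13}s/m.\tag{16}$$

We now have one point $x$ per cell. An interval of length $s$ contains at most three of them, so $\sum_x(|y-x|+s)^{-1}\le C\Lambda/s$ for every $y$. Let $\nu$ be the mean density of jump points per unit time, which has total mass $2R$. Integrating against $\rho$ and $\nu$ shows that at least half of the points satisfy

$$\int\frac{\rho(dy)}{|y-x|+s}\prec\frac ms,\qquad\int\frac{\nu(dy)}{|y-x|+s}\prec\frac RN\,\frac ms.\tag{17}$$

Keep every $\lceil N^{\varepsilon/2}\rceil$-th of these points. Their mutual distances are then at least $(N^{\varepsilon/2}-1)s$. Divide them into consecutive groups of $k$. There are $\succ N^{1-\varepsilon/2}/m$ groups, and their convex hulls are disjoint. One group therefore has a hull $I_*$ with

$$\nu(I_*)\prec RmN^{\varepsilon/2-1}.\tag{18}$$

From now on, $x$ denotes any of these $k$ deterministic points.

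**Step 3: the time window.** Take $T=s^2/m$, so that $T\prec m/N$ and $T|x|\le\Lambda^3s$. Remove the trap, if there is one, as in Section III A. The window lasts at most $2T$ in the original time. A position $y$ in it is replaced by $y'=e^ty$, with $1-2T\le e^{2t}\le1$. Thus

$$y'-x=e^t(y-x)+O(\Lambda^3s).\tag{19}$$

Let $y_i$ be the transformed positions at the start of the window. We claim that, for a deterministic $s'$ with $s\le s'\prec s$, the following hold with high probability.

- (a) $3T\sum_i(|y_i-x|+s)^{-1}\le s'$.
- (b) At least $p/2$ of the $y_i$ are within $s'$ of $x$.
- (c) At the end of the window, at least $p/2$ particles are within $\eta_1$ of $x$.
- (d) $Q(x)$ is the same at all $k$ points, and the transformed jump points satisfy $\sum|y'-x|^{-1}\le4N^{-\varepsilon}/s$.

Statement (a) follows from (17), (19) and Markov's inequality. The number of particles in $(x,\tilde x]$ has mean at least $p$. Its variance is $O(\Lambda)$, because both endpoints lie in $\mathcal B$. Chebyshev's inequality at the two ends of the window, together with (19), gives (b) and (c).

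For (d), suppose first that $r\le N^{\theta+o(1)}$. Then $rT\le N^{-\varepsilon+o(1)}$, and with high probability there is no reset at all.

Otherwise $R\le N^{2\theta+o(1)}$, so $TRm/N\le N^{-2\varepsilon+o(1)}$. By (17) and (18), with high probability no jump point lies in $I_*$, and $\sum_y(|y-x|+s)^{-1}\le N^{-\varepsilon}/s$. In particular, each jump point has $|y-x|\ge(N^\varepsilon-1)s$. By (19), $y'$ is on the same side of $x$ as $y$, and $|y'-x|\ge(|y-x|+s)/4$. This proves (d).

Note that (d) implies $\mathcal J$ for every ray with $d\prec s$.

**Step 4: finding an admissible ray.** Assume (a) and (b), which depend only on $\mathcal F_0$. We use the following fact about free convolution [22]: for $\operatorname{Im}z>0$, the equation $\omega-TG_0(\omega)=z$ has exactly one solution with $\operatorname{Im}\omega>0$, and this solution is analytic in $z$.

For $z=x+i\eta$, take this $\omega$, with $g=G_0(\omega)$ and $\alpha=G_0'(\omega)$. Condition (A2) is then trivial. Condition (A1) holds whenever $q=q(\eta)\ge q_0$, by (8) and $\operatorname{Im}\omega\operatorname{Im}G_0(\omega)\le N$.

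Put $S_j=T\sum_i|y_i-\omega|^{-j}$. The imaginary part of the equation for $\omega$ gives

$$S_2=1-\eta/\operatorname{Im}\omega<1.$$

Let $d_+=\max(d,s)$. By (a), at most $d_+s'/T$ particles lie within $2d_+$ of $x$. By Cauchy–Schwarz, they contribute at most $\sqrt{d_+s'}$ to $S_1$. The other particles satisfy $|y_i-\omega|\ge(|y_i-x|+s)/3$ and contribute at most $s'$. Since $d\le\eta+S_1$, we obtain

$$T|g|\le S_1\le\sqrt{d_+s'}+s',\qquad d_+\le2\eta+3s'.\tag{20}$$

It follows that $q(\eta)\to0$ as $\eta\to0$. At $\eta_2=\Lambda s'$, Eq. (20) gives $\omega-x=i\eta_2(1+o(1))$. Hence (b) implies $q(\eta_2)\ge(1-o(1))p/2>\Lambda^{12}$.

We claim that $q(\eta_1)\ge\Lambda^{12}$ with high probability. If this inequality fails, choose the smallest $\eta\in(\eta_1,\eta_2)$ with $q(\eta)=\Lambda^{12}$. The corresponding ray is $\Lambda$-admissible and has $d\prec s$. On $\mathcal E\cap\mathcal J$, Eq. (12) gives $\eta\operatorname{Im}G_T(x+i\eta)\le p/5$. But each particle in (c) contributes at least $1/2$ to this quantity, for a total of at least $p/4$. So the failure has probability $o(1)$.

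When $q(\eta_1)\ge\Lambda^{12}$, we have

$$\operatorname{Im}\omega(\eta_1)\ge T\Lambda^{12}/\eta_1=s/\Lambda.$$

We now lower $\eta$. A direct computation and Hölder's inequality $S_2^3\le S_1^2S_4$ give

$$\operatorname{Re}J_T=1-S_2+2(\operatorname{Im}\omega)^2S_4\ge1-S_2+2(\operatorname{Im}\omega)^2\frac{S_2^3}{S_1^2}.$$

For $\eta\le\eta_1$ we have $S_1\prec s$. Distinguishing $S_2\le1/2$ from $S_2>1/2$, we get $\operatorname{Re}J_T\succ1$ as long as $\operatorname{Im}\omega\ge s/(2\Lambda)$. Moreover, $d\omega/d\eta=i/J_T$, and $\eta_1\prec s/m$ is smaller than $s$ by a power of $N$. By continuity, both lower bounds hold on all of $(0,\eta_1]$.

Choose the smallest $\eta$ with $q(\eta)=\Lambda^{1/4}$. For this ray,

$$n=\frac{\operatorname{Im}\omega\,(\operatorname{Im}\omega-\eta)}T\succ m,\qquad\min_{t\le T}|J_t|\ge\min(1,\operatorname{Re}J_T)\succ1,\qquad d\prec s.$$

The ray is therefore $\Lambda$-admissible. By (14), with high probability,

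$$[M]_T\ge\beta^{-1}\ln m-O(\ln\Lambda).\tag{21}$$

On the $\mathcal F_0$-event of probability $o(1)$ where the construction fails, set $M=0$.

**Step 5: the variance.** Let $x,x'$ be two of the $k$ points, and let $Z=(M'_T-M_T)/\pi$. Their distance is much larger than $d+d'$. The Lemma, Eq. (21) and the Burkholder–Davis–Gundy inequality give

$$\mathbb E[Z\mid\mathcal F_0]=0,\qquad\mathbb EZ^2\ge2(1-\theta-\varepsilon-o(1))V_N,\qquad\mathbb EZ^4\le C\Lambda^2.$$

Let $Y$ be $h_T(x')-h_T(x)$ minus its mean. The terms $Q$ in (13) cancel by (d). Thus, on an event $\mathcal G$ of high probability,

$$Y=Y_0+Z+O(\Lambda^{1/4}),$$

where $Y_0$ is $\mathcal F_0$-measurable. Put $\chi=\mathbb P(\mathcal G^c\mid\mathcal F_0)$. Then

$$\mathbb E[(Y_0+Z)^2\mathbf 1_{\mathcal G}\mid\mathcal F_0]\ge(1-2\chi)Y_0^2+\mathbb E[Z^2\mid\mathcal F_0]-2\,\mathbb E[Z^2\mathbf 1_{\mathcal G^c}\mid\mathcal F_0].$$

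Integrate over the event $\{\chi\le1/2\}$, which has high probability, and drop the first term on the right. By the fourth moment bound, events of probability $o(1)$ contribute $o(\Lambda)$ to $\mathbb EZ^2$. The triangle inequality in $L^2$ now gives

$$\operatorname{Var}\big(h(x')-h(x)\big)\ge2(1-\theta-\varepsilon-o(1))V_N.\tag{22}$$

On the other hand, all $k$ points lie in $\mathcal B$, so

$$\sum_{x<x'}\operatorname{Var}\big(h(x')-h(x)\big)=k\sum_x\operatorname{Var}h(x)-\operatorname{Var}\sum_xh(x)\le k^2(1-\theta-2\varepsilon)V_N.$$

Together with (22), this yields $(1-1/k)(1-\theta-\varepsilon)\le1-\theta-2\varepsilon$, which is false for $k>1/\varepsilon$. Equation (3) is proved.

**Symmetric intervals.** To prove (4), let $\mathcal B$ be the set in (4), with $2\varepsilon$ in place of $\varepsilon$. On $\mathcal B$, both $h(L)$ and $h(-L)$ have variance $O(\Lambda^{20})=o(p^2)$, which suffices for (b) and (c).

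In Step 2, add to $\nu$ its mirror image, and discard the first retained point before forming the groups. Since $\rho$ is even, Steps 3 and 4 apply at all $2k$ points $\pm x$. These points are still $(N^{\varepsilon/2}-1)s$ apart, and $Q(x)-Q(-x)$ is the same for all $x$. The difference $N_{x'}-N_x$ involves four martingales instead of two, so the bound (22) doubles. The same contradiction follows. ∎

### C. An optimal protocol

The protocol corrects only local averages of $h-H$, which takes few moves. The repulsion between the particles then smooths out the remaining defects.

**Definition.** Let $\mu=1$, and put

$$t_*=N^{-\theta}e^{\sqrt\Lambda},\qquad\Delta=\Lambda^{13},\qquad K=\lceil\Delta N^\theta\rceil,\qquad a_j=-\sqrt{2N}\cos\frac{\pi j}K\quad(0\le j\le K).$$

Let $I_j=[a_{j-1},a_j]$, and let $k_j$ be the integer nearest to $H(a_j)$, with ties rounded up. *Block* $j$ consists of the particles whose labels just before the reset satisfy $k_{j-1}<i\le k_j$. Write $e_j$ for the current average of $h-H$ over $I_j$.

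Resets occur with period $t_*$ and a uniformly random phase. If $\sup|h-H|>\Delta$, or if an independent coin of probability $1/N$ comes up, we make a *complete reset* to $x_i=H^{-1}(i-\frac12)$. Otherwise we make an *ordinary reset*:

1. For every $j$, move each particle of block $j$ that lies outside $I_j$ to the nearest endpoint of $I_j$.
2. For every $j$, while $e_j>1$, move the leftmost particle of block $j$ to $a_j$. While $e_j<-1$, move its rightmost particle to $a_{j-1}$.

The configurations just after the resets form a Markov chain. It returns to one fixed state with probability at least $1/N$ at each step, so it has a unique stationary law. Together with the uniform phase, this defines a stationary protocol.

**The cost of an ordinary reset.** The first operation moves at most $2(\Delta+1)$ particles per block. Inside $I_j$, it truncates $h$ to the range $[k_{j-1},k_j]$, so it preserves $|h-H|\le\Delta$.

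For the second operation, suppose that $e_j>1$. The semicircular density is concave, so its barycenter on $I_j$ lies in the middle third of $I_j$. The average of $H-H(a_{j-1})$ over $I_j$ is therefore at least $[H(a_j)-H(a_{j-1})]/3$. Hence

$$\sum_{i\in\text{block }j}\frac{a_j-x_i}{|I_j|}=\frac1{|I_j|}\int_{I_j}(h-k_{j-1})\ge e_j-\frac12+\frac{k_j-k_{j-1}-1}3>\frac{k_j-k_{j-1}}3.$$

The block is thus nonempty, and its leftmost particle is at least $|I_j|/3$ from $a_j$. Moving it lowers $e_j$ by an amount in $[1/3,1]$ and leaves the other averages unchanged. The case $e_j<-1$ is symmetric. The operation stops after at most $3\Delta$ moves per block.

An ordinary reset therefore moves at most $CK\Delta$ particles. After either kind of reset,

$$|x_i|\le\sqrt{2N},\qquad\sup|h-H|\le4\Delta,\qquad|e_j|\le1\ \text{ for all }j.\tag{23}$$

The drift of $\sum_ix_i^2$ is at most $N^2+2N/\beta$, and $t_*\to0$. So (2) holds.

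**The potential after a reset.** Let $\Phi_{\rm sc}(z)=-\int\log(y-z)\,dH(y)$ and $G_{\rm sc}=\Phi_{\rm sc}'$. Write points of the upper half-plane as $\sqrt{2N}\cosh\xi$, with $\xi=\tau+i\psi$, $\tau>0$ and $0<\psi<\pi$. Then

$$G_{\rm sc}=-\sqrt{2N}e^{-\xi},\qquad\Phi_{\rm sc}=-N\xi-\tfrac12Ne^{-2\xi}+\text{const}.\tag{24}$$

For a configuration obeying (23), put

$$\Psi(w)=\Phi(w)-\Phi_{\rm sc}(w)=\int\frac{h(y)-H(y)}{y-w}\,dy.$$

We claim that, at $w=\sqrt{2N}\cosh(\tau+i\psi)$,

$$|\operatorname{Im}\Psi(w)|+\operatorname{Im}w\,|\Psi'(w)|+(\operatorname{Im}w)^2|\Psi''(w)|\le\begin{cases}C\Delta&\text{for all }\tau>0,\\ C&\text{for }\tau\ge N^{-\theta}.\end{cases}\tag{25}$$

Each of the three terms integrates $h-H$ against a kernel whose $L^1$ norm is at most $C$ and whose derivative is at most $C|y-w|^{-2}$. This gives the first bound.

For the second, subtract $e_j$ from $h-H$ on each $I_j$. The subtracted part contributes $O(1)$. The remainder has mean zero on each $I_j$, so it contributes at most

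$$C\Delta\sum_j\frac{|I_j|^2}{\operatorname{dist}(w,I_j)^2}.$$

Let $\sqrt{2N}\cos\varphi_j$, with $\varphi_j\in[0,\pi]$, be the point of $I_j$ nearest to $w$. Writing a difference of cosines as a product of sines gives

$$\operatorname{dist}(w,I_j)\ge c\sqrt N(\sin\varphi_j+\tau)(|\varphi_j-\psi|+\tau).$$

Also $|I_j|\le C\sqrt N(\sin\varphi_j+1/K)/K$. Since $K\tau\ge\Delta$, the remainder contributes at most

$$C\Delta\sum_j\frac1{K^2(|\varphi_j-\psi|+\tau)^2}\le\frac{C\Delta}{K\tau}\le C.$$

This proves (25).

**Evolution between resets.** Condition on the time $t\in(0,t_*]$ since the last reset, and on the configuration it produced. For $t=t_*$ we observe the gas just before the next reset. After removing the trap, the initial positions are multiplied by $e^{-t}$, and the window has length $T=(1-e^{-2t})/2$. It contains no jump points.

Given $x\in\mathbb R$ and $q\in[q_0,N)$, choose $\eta$ with $\eta\operatorname{Im}G_{\rm sc}(x+i\eta)=q$. This is possible because the left side increases continuously from $0$ to $N$. Write $z=x+i\eta=\sqrt{2N}\cosh\xi$ with $\xi=\tau+i\psi$, and set

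$$w=\sqrt{2N}\cosh(\xi+t),\qquad\omega=e^{-t}w,\qquad g=G_{\rm sc}(z)=e^tG_{\rm sc}(w),\qquad\alpha=e^{2t}G'_{\rm sc}(w).$$

From (24),

$$\omega-Tg=z,\qquad\Phi_{\rm sc}(w)-\tfrac12Tg^2=\Phi_{\rm sc}(z)-Nt,$$

and

$$q=N(1-e^{-2\tau})\sin^2\psi,\qquad n=N(1-e^{-2\tau-2t})\sin^2\psi,\qquad|\alpha|\le\frac C{\sin\psi}.\tag{26}$$

Condition (A1) follows from (8) and (26). The two quantities in (A2) are the last two terms on the left of (25). Whenever the ray is admissible, we combine (13) with (9) for the semicircle law and obtain, on $\mathcal E$,

$$\pi\big(h(x)-H(x)\big)=\operatorname{Im}\Psi(w)+M_T+O(q).\tag{27}$$

We use this identity three times.

*Rigidity and total cost.* Let $t\ge N^{-\theta}$, $\lambda=\Lambda$ and $q=\Lambda^{12}$. The ray is admissible by (25). Since $[M]_T\le C\Lambda$, we have $\mathbb P(|M_T|>\Lambda^2)\le2e^{-c\Lambda^3}$. Thus $|h(x)-H(x)|\le C\Lambda^{12}$, except with probability $Ce^{-c\Lambda^2}$.

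Apply this at the $N+1$ points of $[-\sqrt{2N},\sqrt{2N}]$ where $H$ is an integer. Since $h$ is monotone,

$$\mathbb P\big(\sup|h-H|>\Delta\big)\le N^{-10}\qquad(N^{-\theta}\le t\le t_*).\tag{28}$$

A complete reset therefore has probability at most $2/N$. Consequently

$$r=\frac1{t_*}=o(N^\theta),\qquad R\le\frac{CK\Delta+2}{t_*}\le C\Lambda^{26}e^{-\sqrt\Lambda}N^{2\theta}=o(N^{2\theta}).$$

*Early times.* For $t<N^{-\theta}$, take $\lambda=\Lambda^{14}$ and $q=\lambda^{12}$, and use the first bound in (25). Equations (11) and (27), with $|h-H|\le N$, give $\mathbb E(h(x)-H(x))^2\prec1$. Together with (28), this proves the first assertion of Theorem 2. These times occupy a fraction $e^{-\sqrt\Lambda}$ of the period, so they contribute $o(1)$ to the first two stationary moments of $h-H$.

*The sharp variance.* Let $t\ge N^{-\theta}$ and $x^2\le2N(1-e^{-\sqrt\Lambda})$. Take $\lambda=\Lambda$ and $q=\Lambda^{1/4}$. Since $x=\sqrt{2N}\cosh\tau\cos\psi$, we have $\sin^2\psi\ge e^{-\sqrt\Lambda}$. By (26),

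$$\tau\le N^{-1+o(1)},\qquad n=N^{1-\theta+o(1)},\qquad T|\alpha|=o(1).$$

The ray is admissible through the second alternative in (A3).

By (11), $\mathbb P(\mathcal E^c)\le Ce^{-c\Lambda^{1/8}}$, which is smaller than every negative power of $\Lambda$. The fourth moments of $h(x)-H(x)$ and $M_T$ are $\prec1$, by (28) and $[M]_T\le C\Lambda$. So $\mathcal E^c$ is negligible, and (14), (25) and (27) give

$$\mathbb E\big(\pi(h(x)-H(x))-M_T\big)^2=O(\sqrt\Lambda),\qquad\mathbb EM_T=0,\qquad\mathbb EM_T^2=(1-\theta+o(1))\frac\Lambda\beta.$$

These estimates are uniform in $x$, $t$ and the configuration after the reset. Averaging over the last two, we find that $h(x)-H(x)$ has mean $O(\Lambda^{1/4})$ and second moment $(1-\theta+o(1))V_N$. This proves (5).

Finally, the rays aimed at $\pm\ell\sqrt N$ have $d\le\eta+T|g|=o(\sqrt N)$. Their covariation is bounded by the Lemma, and (6) follows. ∎

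## IV. Conclusion

We have determined, to leading order, the smallest density-averaged number variance that a confined resetting protocol can produce in the trapped Dyson gas, for every $\beta>0$ and for the ranges of rates in (7). With $O(N)$ moves per unit time, simultaneous Poissonian resetting to the origin gives a variance of order $N^2$ [7]. The same number of moves, chosen with feedback, gives half the equilibrium variance, and no confined protocol does better.

The lower bound covers resetting to the origin, but our optimal protocol uses many reset positions. Whether the constant $1/2$ can be reached with a single reset position remains open. Our protocol also keeps the average density semicircular, and it would be interesting to find the optimum when a different profile is prescribed, such as the cusped density of the RDBM.

## Appendix: Proof of the Lemma

Condition on $\mathcal F_0$. Multiply lengths by $\operatorname{Im}g$ and times by $(\operatorname{Im}g)^2$. This preserves the untrapped dynamics and all the assertions, so we may assume $\operatorname{Im}g=1$. The height $\eta_t=\operatorname{Im}\zeta_t=n-t$ then decreases from $n$ to $q$. Throughout, $\eta_t\le|\zeta_t-x|\le d$. Both alternatives in (A3) imply $n\ge\lambda^{12}$.

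**Equations along the ray.** Between resets, Itô's formula gives

$$d\Phi_t(z)=\big(\tfrac12G_t^2+\gamma G_t'\big)dt-\sqrt{\frac2\beta}\sum_i\frac{dB_i}{x_i-z},\qquad\gamma=\frac1\beta-\frac12.$$

Differentiate in $z$ and evaluate at $\zeta_t$. The drifts of $\Phi$, $G$ and $G'$ along the ray are, respectively,

$$\tfrac12(G-g)^2-\tfrac12g^2+\gamma G',\qquad(G-g)G'+\gamma G'',\qquad(G')^2+(G-g)G''+\gamma G'''.\tag{29}$$

Put $\alpha_t=\alpha/J_t$, so that $\dot\alpha_t=\alpha_t^2$. Since $|\alpha|\le1/n$, we have $\operatorname{Re}J_t>0$ and $\eta_t|\alpha_t|\le1$. Define

$$U_0=\eta_t\big(G_t(\zeta_t)-g\big),\qquad U_1=\eta_t^2\big(G_t'(\zeta_t)-\alpha_t\big).$$

Initially $|U_0|,|U_1|\le\lambda$. Let $\sigma$ be the first time at which either $\max(|U_0|,|U_1|)\ge\eta_t^{1/3}$ or the running sum in (10) exceeds $1/2$.

Before $\sigma$ we have $\operatorname{Im}G_t(\zeta_t)\le2$, so (8) controls $G''$ and $G'''$. In the logarithmic time $u=\ln(n/\eta_t)$, Eq. (29) gives

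$$\begin{aligned}dU_0&=\big[-\kappa U_0+O(1)\big]du+dW_0+\text{jumps},\\ dU_1&=\big[-2\kappa U_1+O(1+|U_0|)\big]du+dW_1+\text{jumps},\end{aligned}\tag{30}$$

where $\kappa=1-\eta_t\alpha_t$. The $O(1)$ terms include the nonlinear terms $U_0U_1/\eta_t$ and $U_1^2/\eta_t$. The coefficient $\kappa$ is deterministic, with $\operatorname{Re}\kappa\ge0$ and $|\kappa|\le2$.

The $W_j$ are continuous complex martingales, which we stop at $\sigma$. For $j=0,1$, their real and imaginary parts have quadratic variation increments at most

$$C\eta_t^{2j+2}\sum_i|x_i-\zeta_t|^{-2j-4}\,dt\le C\,\frac{dt}{\eta_t}=C\,du.$$

On $\mathcal J$, every jump point satisfies $|y-\zeta_t|\ge|y-x|/2$. The jumps of each $U_j$ therefore have total size at most $1$.

**The event $\mathcal E$.** Let $\mathcal E$ be the event that, on each interval $l\le u\le l+1$ with $l=0,1,\dots$, both $W_j$ oscillate by at most

$$\min\big(\lambda,(ne^{-l})^{1/4}\big).$$

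There are at most $\lambda+1$ such intervals, the last one being cut at $u=\ln(n/q)$. By the exponential martingale inequality,

$$\mathbb P(\mathcal E^c)\le C\sum_l\Big(e^{-c\lambda^2}+e^{-c\sqrt{ne^{-l}}}\Big),$$

which gives (11).

**Stability.** We show that, on $\mathcal E\cap\mathcal J$,

$$|U_0|,|U_1|\le C\eta_t^{1/4}\qquad(t\le\sigma\wedge T).\tag{31}$$

Solve (30) by variation of constants. The propagators $\exp(-\int\kappa\,du)$ and $\exp(-2\int\kappa\,du)$ have modulus at most one. Since $|\kappa|\le2$, integration by parts bounds the noise from one unit interval by $C$ times its oscillation, times the largest modulus of the propagator on that interval.

While $\eta_t\ge\lambda^{12}$, we sum over at most $\lambda+1$ intervals. This gives $|U_0|\le C\lambda^2$, and then $|U_1|\le C\lambda^3$. So (31) holds in this range.

If the ray goes below $\lambda^{12}$, the second alternative in (A3) holds. It gives $\eta_t|\alpha_t|\le1/2$ there, hence $\operatorname{Re}\kappa\ge1/2$. The propagators from a height $\eta'\le\lambda^{12}$ down to $\eta_t$ are then at most $(\eta_t/\eta')^{1/2}$. A unit interval at height $\eta'$ thus contributes at most

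$$C(\eta')^{1/4}(\eta_t/\eta')^{1/2}$$

to $U_0$. The value inherited at $\eta'=\lambda^{12}$ obeys the same bound. The geometric sum is at most $C\eta_t^{1/4}$. With this bound on $U_0$, the same argument applies to $U_1$, and (31) follows.

Choose $q_0$ so that $C\eta^{1/4}<\eta^{1/3}$ for all $\eta\ge q_0$. By right-continuity, (31) forces $\sigma>T$ on $\mathcal E\cap\mathcal J$. This proves (12). It also gives $|G-g|\le\eta_t^{-2/3}$ and $|G'-\alpha_t|\le\eta_t^{-5/3}$, and therefore

$$\int_0^T\Big(|G-g|^2+\frac{|G-g|}{\eta_t}+|G'-\alpha_t|\Big)dt\le C.\tag{32}$$

**The martingale.** Define

$$M_t=-\sqrt{\frac2\beta}\sum_i\int_0^{t\wedge\sigma}\operatorname{Im}\frac1{x_i-\zeta_s}\,dB_i(s).$$

Before $\sigma$,

$$\frac{d[M]_t}{dt}=\frac2\beta\sum_i\frac{\eta_t^2}{|x_i-\zeta_t|^4}=\frac1\beta\Big(\frac{\operatorname{Im}G}{\eta_t}-\operatorname{Re}G'\Big)\le\frac4{\beta\eta_t}.$$

Hence $[M]_T\le C\Lambda$ always. On $\mathcal E\cap\mathcal J$, Eq. (32) and $\int_0^T\alpha_t\,dt=-\log J_T$ give (14).

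**The counting function.** On $\mathcal J$, an arrival at $y$ changes $\operatorname{Im}\Phi_t(\zeta_t)$ by

$$-\arg(y-\zeta_t)=\pi\mathbf 1_{y<x}+O\big(d/|y-x|\big).$$

A departure has the opposite effect. The resets therefore contribute $\pi Q(x)+O(1)$ in total. Integrate the first drift in (29), using (32) and $|\arg J_T|<\pi/2$. This yields

$$\operatorname{Im}\Phi_T(\zeta_T)=\operatorname{Im}\big[\Phi_0(\omega)-\tfrac12Tg^2\big]+\pi Q(x)+M_T+O(1).$$

Equation (13) follows from (9), (12) and $|U_0|\le q^{1/3}$ at time $T$.

**Two rays.** Return to the original units. If $|x-x'|\ge2(d+d')$, every particle is at least $|x-x'|/4$ away from one of $\zeta_t$ and $\zeta'_t$. Until either martingale is stopped,

$$0\le\frac{d[M,M']_t}{dt}=\frac2\beta\sum_i\operatorname{Im}\frac1{x_i-\zeta_t}\,\operatorname{Im}\frac1{x_i-\zeta_t'}\le C\,\frac{d\operatorname{Im}g'+d'\operatorname{Im}g}{|x-x'|^2}.$$

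Since $T\operatorname{Im}g\le d$ and $T\operatorname{Im}g'\le d'$, the integral is at most $Cdd'/|x-x'|^2\le C$. ∎
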